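# Almost-Linear Time Approximation of Least-Cost Flows with Side Constraints and Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract—** Routing a whole traffic load under QoS requirements leads to least-cost flow problems with additional constraints. Approximation errors in these problems tend to add up along paths, which makes algorithms slow. We give two deterministic techniques that prevent this, for polynomially bounded data and any inverse-polynomial tolerance $\delta$. The first handles least-cost flow with any number of linear side constraints, each written with nonnegative coefficients on both sides. On an instance of size $N$ it takes time $N^{1+o(1)}\eta^{-4}$. Optimality and flow conservation hold up to an additive $\delta$, and each side constraint holds up to a factor $1+\eta$ plus $\delta$. The second technique expresses the randomized discretization of link delays by such constraints. Together they approximate least-cost $k$-commodity flows over time, with storage at nodes, on $m$ links in time $(km)^{1+o(1)}\varepsilon^{-6}$. The deadline is extended by a factor $1+\varepsilon$, bandwidths are respected, and the cost is at most the optimum plus $\delta$. Supplies and demands are met up to $\delta$, and exactly for commodities with one source or one sink. The discretization uses $O(\varepsilon^{-2}\log(km))$ time layers, where the scheme of Fleischer and Skutella uses $O(n/\varepsilon^2)$ for $n$ nodes.

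## I. INTRODUCTION

A network that offers QoS guarantees serves many transfers at once. Each should be cheap and should finish on time, and all of them compete for bandwidth. For one small transfer this is the delay-constrained least-cost path problem. For the whole load it is a constrained flow problem.

The path problem is now well understood. Let $n$ and $m$ be the numbers of nodes and links. Hassin [1] gave approximation schemes, and Goel et al. [2] obtained time $\tilde O(mL/\varepsilon)$, where $L$ is the largest number of hops on a path. The factor $L$ pays for rounding errors that accumulate along the path. Chen, Song and Sahni [3] proposed to round each link delay up or down at random so that the errors cancel, although their worst-case bound remained the same. Ashvinkumar, Bernstein and Karczmarz [4] went below $mn$ by relaxing both cost and delay. Ashvinkumar [5] then reached near-linear time with random clocks that are sampled only after a link has been chosen.

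Less is known for flows. Without side constraints, least-cost flow takes almost-linear time [6], [7], and a near-linear bound has been announced [8]. Packing and covering constraints, which compare a nonnegative combination of the variables with a constant, can be approximated by multiplicative weights [9], [10]. Chen, Graur and Sidford [11] approximate directed $k$-commodity flow in time $m^{1+o(1)}k/\varepsilon$. We know of no almost-linear bound for general side constraints in which both sides depend on the flow.

Deadlines lead to the flows over time of Ford and Fulkerson [12]. One commodity without costs can be handled in polynomial time [13]. Costs make the problem NP-hard [14], and so do several commodities [15]. The approximation scheme of Fleischer and Skutella [16] rounds the delays and solves a static problem in $O(n/\varepsilon^2)$ copies of the network. Its factor $n$ again comes from accumulated rounding errors, and writing down the static problem already takes time of order $kmn$.

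This paper gives two techniques, *ratio penalties* and *fractional discretization*. The first allows a relative error in the side constraints but none in flow conservation, where it would compound from hop to hop. It solves the general side-constrained problem in almost-linear time (Theorem 1). The second replaces the coin tosses of [3] by side constraints, which makes the number of time layers logarithmic. For fixed $\varepsilon$, this removes the factor $n$ from the scheme of [16], with costs and many commodities (Theorem 2). Both results assume polynomially bounded data and allow an inverse-polynomial additive error.

## II. PROBLEM DEFINITION AND EXISTING APPROACHES

A number is *polynomially bounded* if its absolute value is at most a fixed power of the instance size. All input numbers are polynomially bounded, and so are the reciprocals of the accuracy parameters $\eta,\varepsilon,\delta\in(0,1]$. Running times count arithmetic operations.

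**Side-constrained flow (SCF).** A directed multigraph has capacities $u_a\ge 0$, costs $c_a$ of either sign, and node balances $b_v$ that sum to zero. A flow $x$ satisfies $0\le x\le u$ and has net outflow $b_v$ at each node $v$. It must also satisfy
$$P_j(x)\le Q_j(x)\quad\text{for all } j,$$
where $P_j$ and $Q_j$ are affine functions with nonnegative coefficients and constant terms. Every linear inequality can be written in this way. The size $N$ counts nodes, arcs, constraints and nonzero coefficients. OPT is the least cost $c\cdot x$, or $+\infty$ if the instance is infeasible.

An *$(\eta,\delta)$-solution* is a vector $0\le x\le u$ whose net outflow at every node $v$ is within $\delta$ of $b_v$, and which satisfies
$$c\cdot x\le \mathrm{OPT}+\delta,\qquad P_j(x)\le(1+\eta)Q_j(x)+\delta\quad\text{for all } j.$$
Without the factor $1+\eta$, this would be general linear programming to high accuracy.

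**Least-cost flow over time.** The network $G(V,E)$ has no isolated nodes. Link $e$ has an integer delay $d_e\in[0,U]$, cost $c_e\in[0,U]$ and bandwidth $u_e\in[1,U]$. Each of $k$ commodities has integer balances $b_v\in[-U,U]$ that sum to zero and are not all zero. Its *sources* have $b_v>0$ and its *sinks* have $b_v<0$. Write $b_v^{\pm}=\max(\pm b_v,0)$. We omit the commodity index where possible. The size is $km\ge2$, and both the deadline $r>0$ and $1/r$ are polynomially bounded.

A flow over time gives each commodity a measurable rate $f_e(\theta)\ge0$ of entering link $e$ at time $\theta$. The rate vanishes outside $[0,r-d_e]$, and the rates of all commodities on $e$ sum to at most $u_e$. The net inflow of $v$ by time $\theta$ is
$$I_v(\theta)=\sum_{e\text{ into }v}\int_{-\infty}^{\theta-d_e}f_e\;-\sum_{e\text{ out of }v}\int_{-\infty}^{\theta}f_e .$$
We require that the *stock* $b_v^++I_v(\theta)$ is never negative and that $I_v(r)=-b_v$. Thus traffic may be stored at nodes. The cost is the sum of $c_e\int f_e$ over all links and commodities, and $\mathrm{OPT}(r)$ is its infimum.

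**Existing discretization.** Choose the unit of time so that the deadline is an integer $\lambda$. Delays can be rounded to the ceiling or to the floor. The *round randomly* (RR) rule of [3] takes the ceiling with probability $p_e=d_e-\lfloor d_e\rfloor$.

RR has mean error zero on each fixed path, but an optimizer can select the links that were rounded down. Consider $L$ bundles in series, each of $\lceil 2\log_2L\rceil$ parallel links of delay $2\lambda/L$. Every end-to-end path takes twice the deadline. Yet for $\lambda\le L/4$, some such path has rounded delay zero with probability at least $1-1/L$.

**Min-ratio cycles.** A *circulation* is an arc vector, of any signs, with zero net outflow everywhere. For positive arc lengths $\ell$, write $\|\Delta\|_\ell=\sum_a\ell_a|\Delta_a|$. We use one external result.

*Theorem A (Chen, Kyng, Liu, Meierhans and Probst Gutenberg [7, Section 3]):* For some $\gamma=N^{o(1)}$ with $\gamma\ge1$, there is a deterministic data structure with the following properties. It holds a graph with $N$ arcs, a circulation $x$, lengths $\bar\ell>0$, gradients $\bar g$, and parameters $\kappa,\Gamma\in(0,1)$. The gradients, the lengths and the reciprocals of the lengths are polynomially bounded. It supports two operations.

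- *Update* reads $x_a$ for a given arc $a$ and sets new values of $\bar\ell_a$ and $\bar g_a$.
- *Step* either fails or succeeds. If it fails, then $\bar g\cdot\Delta\ge-\gamma\kappa\|\Delta\|_{\bar\ell}$ for every circulation $\Delta$. If it succeeds, it adds to $x$ a circulation $\Delta$ with $\|\Delta\|_{\bar\ell}\le\Gamma$ and $\bar g\cdot\Delta\le-\kappa\Gamma$, and it reports some arcs with their flows. Every unreported $x_a$ is then within $\Gamma/\bar\ell_a$ of its last read or reported value.

Initialization takes time $\gamma N$. Each operation and each reported arc takes amortized time $\gamma$, and $T$ steps report at most $\gamma T/\kappa$ arcs.

This is the solver of [7, Definition 3.7 and Theorem 3.8], restated in [17]. The interface there mentions updates only for arcs just reported, whereas we update other arcs too. The same structure supports this: its min-ratio cycle component is fully dynamic, and the dynamic trees that store $x$ allow any arc to be read and its change counter to be reset.

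## III. RATIO PENALTIES

The interior point method of [6] works because its potential barely changes when each arc flow changes by a small factor. A barrier on the difference $Q_j-P_j$ lacks this property, since the difference may be tiny compared with both sides. We instead penalize a high power of the ratio of the two sides. This penalty is not convex. However, whenever it is large, it decreases toward every feasible solution, and that will be enough.

The descent framework is that of [6], [7]. Liu [17] used a high-power barrier on single arcs within it. Doubling a cost multiplier is the classical barrier method, used also in [8].

We first treat a *core problem*: minimize $c\cdot x$ over circulations $0\le x\le u$ on $N$ arcs, subject to constraints
$$\alpha_jx_a\le\beta_jx_{a'},\qquad \alpha_j,\beta_j\in[0,1],$$
on disjoint pairs $j=(a,a')$ of distinct arcs. The zero vector is feasible. Let $x^*$ be an optimal solution. A *group* is a pair or an unpaired arc.

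Fix an inverse-polynomial $\sigma\le1$. Arc $a$ has two *slacks*, $s_a=x_a+\sigma$ and $s'_a=u_a+\sigma-x_a$. We call $x$ *interior* if all slacks are positive. For a pair $j=(a,a')$ put
$$A_j=\alpha_jx_a+\sigma,\qquad Z_j=\beta_jx_{a'}+\sigma,\qquad w_j=\frac12\left(\frac{A_j}{(1+\eta)Z_j}\right)^{q}.$$
At interior points $A_j$ and $Z_j$ are positive, and
$$A_j\ge\alpha_js_a,\qquad Z_j\ge\beta_js_{a'}.\tag{1}$$
With $R=2+\max_au_a$, the potential is
$$\Phi(x)=t\,c\cdot(x-x^*)+F(x),\qquad F(x)=\sum_{\text{slacks }s}\Big(\ln\frac Rs+\frac\sigma s\Big)+\sum_j\frac{w_j}{q}.$$
Every term of $F$ is nonnegative. The gradient $g=\nabla\Phi$ does not depend on $x^*$.

The length $\ell_a$ is the sum of $1/s+\sigma/s^2$ over the two slacks of $a$, plus $w_j\alpha_j/A_j$ if $a$ is the first arc of pair $j$, or $w_j\beta_j/Z_j$ if it is the second. Thus $g_a-tc_a$ is a signed sum of the same nonnegative terms that make up $\ell_a$.

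The parameters are chosen as follows. Put $C=1+\sum_a|c_a|u_a$ and $\Lambda_0=2N(2+\ln(R/\sigma))$. Choose an integer $H=O(\log N)$ such that $\Lambda=3(\Lambda_0+8NH)$ satisfies $2^H\ge C\Lambda/\sigma$. Choose an integer $q=O(\eta^{-1}\log N)$ with $q\ge2/\eta$ and $(1+\eta)^q\ge4q\Lambda$. Finally, let
$$\kappa=\frac1{4\gamma qH},\qquad\Gamma=\frac{\kappa}{16q},\qquad T=\Big\lceil\frac{2\Lambda}{\kappa\Gamma}\Big\rceil .$$

The ratio penalty algorithm (RPA) computes gradients and lengths at a snapshot $\bar x$.

```
Refresh(group)
1.  x̄ := x on the arcs of the group
2.  if a term σ/s or w_j/q of the group exceeds Λ then halt and output x
3.  give the arcs of the group lengths ℓ(x̄) and gradients g(x̄)

RPA
4.  x := 0, t := 1/C
5.  repeat H times
6.      Refresh every group and rebuild the structure of Theorem A
7.      while Step succeeds do
8.          if T steps have succeeded in total then halt and output x
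9.          Refresh the group of every reported arc
10.     t := 2t
11. output x
```

*Lemma 1:* Let $x$ be interior, $\Delta=x^*-x$ and $0\le\mu\le\eta/3$. Then
$$g\cdot\Delta+\mu\|\Delta\|_\ell\le-t\,c\cdot(x-x^*)+8N+2\mu\sum_jw_j .$$

*Proof:* The left side splits into contributions of the cost, the slacks and the pairs. The cost contributes the first term on the right. Stars denote values at $x^*$.

Let $s$ be a slack of arc $a$, and put $\omega=1+\sigma/s$. Its contribution is $\omega\,(-(s^*-s)+\mu|s^*-s|)/s$. If $s^*\ge s$, this is at most $-\frac23|\Delta_a|/s$. Otherwise $s>s^*\ge\sigma$, so $\omega<2$ and $|\Delta_a|/s<1$, and the contribution is at most $8/3$. In both cases it is at most
$$4-\tfrac23|\Delta_a|/s.\tag{2}$$

For a pair $j=(a,a')$, put $y=A_j^*/A_j$ and $z=Z_j^*/Z_j$. Its contribution is
$$w_j(y-z)+\mu w_j(|y-1|+|z-1|).\tag{3}$$
Suppose first that $A_j<(1+\eta)Z_j$. Then $w_j\le\frac12$. By (1), expression (3) is at most $\frac23(|\Delta_a|/s_a+|\Delta_{a'}|/s_{a'})$. The pairs are disjoint, so the negative terms in (2) cancel all such contributions.

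Now suppose that $A_j\ge(1+\eta)Z_j$. Feasibility of $x^*$ gives $A_j^*\le Z_j^*$, and hence $(1+\eta)y\le z$. It follows that
$$y-z\le-\tfrac{\eta}{2+\eta}(y+z)\le-\mu(y+z).$$
Since $|y-1|+|z-1|\le y+z+2$, expression (3) is at most $2\mu w_j$. Summing over the $2N$ slacks and all pairs proves the lemma. ∎

*Lemma 2:* Let $\bar x$ be interior, with lengths $\bar\ell$ and gradients $\bar g$. Suppose $\bar\ell_a|x_a-\bar x_a|\le\tau\le1/(12q)$ for all $a$. Then $x$ is interior. Each of $\ell_a$, $w_j$ and $\sigma/s$ at $x$ is within a factor $1\pm4q\tau$ of its value at $\bar x$, and $|g_a(x)-\bar g_a|\le4q\tau\bar\ell_a$.

*Proof:* The length of an arc is at least the reciprocal of each of its slacks. So every slack changes by a factor in $[1-\tau,1+\tau]$, and by (1) so do $A_j$ and $Z_j$. The quantities $w_j$, $\sigma/s$ and the terms of $\ell_a$ are monomials in these values, with absolute exponents summing to at most $3q$. Each therefore changes by a factor between $(1-\tau)^{3q}\ge1-4q\tau$ and $(1-\tau)^{-3q}\le1+4q\tau$. The bound on $g_a$ follows because $g_a-tc_a$ is a signed sum of the terms of $\ell_a$. ∎

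*Lemma 3:* Throughout RPA the point $x$ is interior, and $\Phi(x)\le\Lambda-i\kappa\Gamma/2$ after $i$ successful steps.

*Proof:* Before a step, $\bar\ell_a|x_a-\bar x_a|\le\Gamma$ for all $a$. Along the step this quantity is at most $2\Gamma$. By Lemma 2, the step stays interior and changes $\Phi$ by at most
$$-\kappa\Gamma+8q\Gamma^2=-\kappa\Gamma/2 .$$

Now suppose Step fails. Lemma 2 with $\tau=\Gamma$ gives $|g_a-\bar g_a|\le\kappa\bar\ell_a/4$ and $\ell_a\ge\frac34\bar\ell_a$. Hence every circulation $\Delta$ satisfies $g\cdot\Delta\ge-\mu\|\Delta\|_\ell$, where $\mu=2\gamma\kappa=1/(2qH)\le\eta/3$. Lemma 1 then yields
$$t\,c\cdot(x-x^*)\le8N+F/H .$$
The left side is the change of $\Phi$ in line 10. If it is positive, then $F\le\Phi$, so the increase is at most $8N+\Phi/H$.

Initially $\Phi\le\Lambda_0$. Let $\Lambda_h$ be $\Lambda_0$ plus the increases caused by the first $h$ doublings. Then $\Lambda_{h+1}\le(1+1/H)\Lambda_h+8N$, so $\Lambda_H\le\Lambda$. Subtracting the decreases made by the steps gives the claim. ∎

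*Lemma 4:* RPA runs in time $N^{1+o(1)}\eta^{-4}$. It outputs a circulation with $-\sigma<x_a<u_a+\sigma$ for every arc, with $c\cdot x\le c\cdot x^*+\sigma$, and with
$$\alpha_jx_a\le(1+\eta)^2\beta_jx_{a'}+3\sigma\quad\text{for every pair }j=(a,a').$$

*Proof:* The bounds on $x_a$ say that $x$ is interior. For the cost, we apply Lemma 3 to each way of halting.

- In line 2, $F>\Lambda\ge\Phi$, so $c\cdot x<c\cdot x^*$.
- In line 8, $\Phi\le0\le F$, so $c\cdot x\le c\cdot x^*$.
- In line 11, $t=2^H/C$, so $c\cdot(x-x^*)\le\Lambda/t\le\sigma$.

On every group, the output is within $2\Gamma$, in the sense of Lemma 2, of a snapshot that passed the test in line 2. Hence $w_j\le2q\Lambda$. By the choice of $q$ we get $A_j\le(1+\eta)^2Z_j$, which gives the last inequality.

The same test keeps all numbers given to the data structure polynomially bounded. There are $H$ rebuilds, at most $T=N^{1+o(1)}\eta^{-3}$ successful steps, and at most $\gamma T/\kappa=N^{1+o(1)}\eta^{-4}$ reports. Each report causes at most two updates. ∎

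*Theorem 1:* For SCF with polynomially bounded data, a deterministic algorithm either correctly reports infeasibility or finds an $(\eta,\delta)$-solution, in time $N^{1+o(1)}\eta^{-4}$.

*Proof:* We build a core problem with $N'=O(N)$ arcs.

First, add a root node. Join it to each node with $b_v>0$ by an arc of capacity $b_v$, and join each node with $b_v<0$ to it by an arc of capacity $-b_v$. Add a separate two-arc cycle of capacity 1, and multiply all constant terms of the side constraints by the flow on one of its arcs. Call that arc and the root arcs *forced*, and give them cost $-M$. All other new arcs have cost zero.

Second, give each side constraint two new nodes. For each term $\alpha x_a$ of $P_j$, add an arc from the first node to the second, whose flow $y$ must satisfy $\alpha x_a\le y$. For each term $\beta x_a$ of $Q_j$, add an arc in the opposite direction, whose flow $y'$ must satisfy $y'\le\beta x_a$. The capacity of each such arc is the largest possible value of its term. Conservation says that $\sum y=\sum y'$. So every feasible flow extends to a feasible circulation that saturates the forced arcs.

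Third, subdivide arcs so that each piece occurs in at most one pair, keeping the cost on one piece. Divide each pair constraint by its larger coefficient.

Run RPA with accuracy $\eta/15$. If the instance is feasible, Lemma 4 gives, in terms of the original costs,
$$c\cdot x+M\sum_{a\text{ forced}}(u_a-x_a)\le\mathrm{OPT}+\sigma .$$
Each $u_a-x_a$ exceeds $-\sigma$, so $c\cdot x\le\mathrm{OPT}+(MN'+1)\sigma$. Let $C_0=\sum_a|c_a|(u_a+1)$, summed over the original arcs. Then every forced arc also satisfies
$$u_a-x_a\le(2C_0+1)/M+N'\sigma .$$
If this test fails, report infeasibility. Otherwise return the original coordinates of $x$, clipped to $[0,u]$.

For each side constraint, sum the inequalities of Lemma 4 over its pairs and use $\sum y=\sum y'$. This gives $P_j(x)\le(1+\eta/15)^4Q_j(x)\le(1+\eta)Q_j(x)$, up to an additive error. That error, the balance errors and the cost of clipping are all at most $N^{O(1)}(1/M+\sigma)$, where the factor does not depend on $M$ or $\sigma$. Choose first $M$ and then $1/\sigma$ as large enough powers of $N$. All errors are then at most $\delta$. ∎

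## IV. FRACTIONAL DISCRETIZATION

RR fails in the example of Section II because the coins are tossed before the route is chosen. Ashvinkumar [5] avoids this for paths by tossing them afterwards. A flow is divisible, so we can do without coins. Every delay is rounded down, and a side constraint holds back a fraction $p_e$ of the arriving traffic for one more time unit. An error of $1+\eta$ in this constraint is proportional to the delay of the link, so it does not grow with the number of hops.

Let $\sigma=(km)^{-C'}$ for a large constant $C'$, and put $\eta=\varepsilon/16$, $\zeta=\exp(4\eta)$ and $X=U(1+r)$. Define
$$W=3+\Big\lceil\frac1\eta\ln\frac{2X}\sigma\Big\rceil,\qquad\lambda_0=\Big\lceil\frac{4W+12}\varepsilon\Big\rceil,\qquad\lambda=\lceil\zeta\lambda_0\rceil+2W+5 .$$
Since $\zeta\le1+\varepsilon/2$, we have $\lambda\le(1+\varepsilon)\lambda_0$ and $\lambda=O(\varepsilon^{-2}\log(km))$.

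Change the unit of time so that $r=\lambda_0$. This rescales delays and bandwidths. It leaves volumes unchanged, so no link carries more than $X$ by the deadline. *Slot* $i$ is the interval $[i-1,i)$. For each commodity, let $d_S(v)$ be the least delay from a source to $v$, and let $d_T(v)$ be the least delay from $v$ to a sink.

**The layered instance.** Each commodity has its own nodes $(v,i)$ for $1\le i\le\lambda$, with supply $b_v^+$ at $(v,1)$ and demand $b_v^-$ at $(v,\lambda)$. There are three kinds of arcs, all of capacity $(m+1)X$.

- For a link $e=(v,v')$, a *transit arc* of cost $c_e$ carries $x_{e,i}$ from $(v,i)$ to $(v',i+\lfloor d_e\rfloor)$. It exists exactly when slot $i$ lies in
$$[\,d_S(v)+1,\ \lambda-2-d_e-d_T(v')\,].\tag{4}$$
- For a link $e=(v,v')$ and $1\le i<\lambda$, a *reserve arc* of cost zero carries $z_{e,i}$ from $(v',i)$ to $(v',i+1)$.
- For a node $v$ and $1\le i<\lambda$, a *storage arc* of cost zero joins $(v,i)$ to $(v,i+1)$.

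Variables of missing arcs are zero. Write $y_{e,i}=x_{e,i-\lfloor d_e\rfloor}$ for the volume that arrives in slot $i$ under the rounded delay. The side constraints are
$$(1+\eta)\,p_e\,y_{e,i'}\le z_{e,i}+\sigma\qquad(0\le i\le\lambda,\ |i'-i|\le1),\tag{5}$$
$$(1+\eta)\sum_{\text{commodities}}x_{e,i}\le(1-\eta)u_e .\tag{6}$$
For $i=0$ and $i=\lambda$, the left side of (5) is zero by (4). The instance has size $O(km\lambda)$.

The fractional discretization algorithm (FDA) solves this instance and then repairs the additive errors. Put $\rho=(\lambda+2m)\sigma$. Call $v$ *active* for a commodity if $d_S(v)+d_T(v)\le\lambda-3$. An *early shipment* leaves a source at a constant rate during $[0,1]$ and follows a shortest-delay forest rooted at the sources. A *late shipment* follows a shortest-delay forest directed to the sinks and arrives at a constant rate during $[\lambda-1,\lambda]$. Neither waits on the way.

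```
FDA(G, b, r)
1.  build the layered instance
2.  find an (η, σ)-solution by Theorem 1, or report infeasibility
3.  for each commodity do
4.      f_e := x_{e,i} on slot i, for all e and i
5.      for each active node v do
6.          bring ρ units to v by an early shipment
7.          remove ρ + I_v(λ) + b_v units from v by a late shipment,
            where I_v is computed from the rates of line 4
8.      multiply all rates by 1 − 2nρ
9.      if there is one source then complete all demands by early shipments
10.     else if there is one sink then complete all supplies by late shipments
```

*Lemma 5:* By deleting traffic, any flow over time with deadline $r$ can be turned into one in which each $f_e$, for $e=(v,v')$, vanishes outside $[d_S(v),\,r-d_e-d_T(v')]$.

*Proof:* Fix a commodity and put $F_e(\theta)=\int_{-\infty}^\theta f_e$. For $\theta\in[0,r]$, let $\theta_v=\min(\theta,d_S(v))$. Then $I_v(\theta_v)\ge0$ at every node, because $\theta_v=0$ at the sources. Also $\theta_{v'}-d_e\le\theta_v$ on every link. Therefore, in the identity
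$$\sum_vI_v(\theta_v)=\sum_{e=(v,v')}\big(F_e(\theta_{v'}-d_e)-F_e(\theta_v)\big),$$
every term on both sides is zero.

It follows that $I_v$ vanishes up to time $d_S(v)$. Taking $\theta=r$ also shows that the traffic entering $e$ before $d_S(v)$ is the traffic leaving $e$ before $d_S(v')$. Deleting this traffic on all links therefore changes no stock.

For the other endpoint, reverse all links, negate $b$, and use the rates $f_e(r-d_e-\theta)$. The stock at time $\theta$ is then the old stock at time $r-\theta$, so the same argument applies. ∎

The next proof slows a flow down and averages it over time, as in [16]. We average with an exponential kernel, so that the rates in neighboring slots agree up to a factor close to 1.

*Lemma 6:* The optimum of the layered instance is at most $\mathrm{OPT}(r)$.

*Proof:* Take a flow $f$ as in Lemma 5. Let $K$ be the probability density on $[2,2+2W]$ proportional to $\exp(-\eta|\theta-2-W|)$. Let $\tilde f_e$ be the convolution of $K$ with the function $\theta\mapsto f_e(\theta/\zeta)/\zeta$.

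The rates $\tilde f$ have the same volumes and cost as $f$, and they use bandwidth at most $u_e/\zeta$. With the longer delays $\zeta d_e$, their stocks are averages of stocks of $f$, and so are nonnegative. The support of $\tilde f_e$ lies in $[d_S(v)+2,\ \zeta\lambda_0+2W+2-d_e-d_T(v')]$. Every slot that meets this interval lies in (4).

Set
$$x_{e,i}=\int_{i-1}^{i}\tilde f_e,\qquad z_{e,i}=\int_{i-\zeta d_e}^{\,i-\lfloor d_e\rfloor}\tilde f_e .$$
On the storage arc leaving $(v,i)$, put the stock of $v$ at time $i$ under the delays $\zeta d_e$. The storage and reserve arcs leaving $(v,i)$ then carry, in total, the stock at time $i$ under the delays $\lfloor d_e\rfloor$. Hence flow is conserved and all balances are met. The capacities hold because each link has volume at most $X$. Constraint (6) holds because $(1+\eta)/\zeta\le\exp(-3\eta)\le1-\eta$.

It remains to check (5). For $|\theta-\theta'|\le3$,
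$$K(\theta')\le\exp(3\eta)K(\theta)+\exp(-\eta(W-3)).$$
The first term suffices if $\theta$ is in the support of $K$. The second suffices otherwise, because the normalizing integral of $K$ is at least 1. By the choice of $W$, convolution gives
$$\tilde f_e(\theta')\le\exp(3\eta)\tilde f_e(\theta)+\sigma/2.\tag{7}$$

Let $\theta_0=i-\lfloor d_e\rfloor$. The value $y_{e,i'}$ is an average of $\tilde f_e$ over part of $[\theta_0-2,\theta_0+1]$. The interval that defines $z_{e,i}$ contains $[\theta_0-\zeta p_e,\theta_0]$, and $\zeta p_e\le2$. Average (7) over $\theta'$ and integrate it over $\theta$ in this last interval. The result is
$$\zeta p_ey_{e,i'}\le\exp(3\eta)z_{e,i}+\zeta p_e\sigma/2 .$$
Dividing by $\exp(3\eta)$ gives (5). ∎

*Lemma 7:* The rates of line 4 use bandwidth at most $(1-\eta)u_e+\sigma$. They satisfy $b_v^++I_v(\theta)\ge-\rho$ for all $v$ and $\theta$, and $|I_v(\lambda)+b_v|\le\rho$.

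*Proof:* The bandwidth bound follows from (6). Likewise, an $(\eta,\sigma)$-solution of (5) satisfies $p_ey_{e,i'}\le z_{e,i}+2\sigma$.

Let $\hat I_v$ be the net inflow under the delays $\lfloor d_e\rfloor$. Sum the balance conditions of the nodes $(v,1),\dots,(v,i)$. For every integer $0\le i\le\lambda$ this gives
$$b_v^++\hat I_v(i)\ge\sum_{e\text{ into }v}z_{e,i}-\lambda\sigma .$$
It also gives $|\hat I_v(\lambda)+b_v|\le\lambda\sigma$. By (4), all traffic has arrived by time $\lambda$, so $I_v(\lambda)=\hat I_v(\lambda)$.

Now let $\theta\in[i-1,i]$. The function $\hat I_v$ is linear on this interval, so
$$b_v^++\hat I_v(\theta)\ge\sum_{e\text{ into }v}\min(z_{e,i-1},z_{e,i})-\lambda\sigma .$$
The difference $\hat I_v(\theta)-I_v(\theta)$ is the volume that arrives, under the rounded delays, during the last $p_e$ time units on each link $e$ into $v$. Link $e$ contributes at most
$$p_e\max(y_{e,i-1},y_{e,i})\le\min(z_{e,i-1},z_{e,i})+2\sigma .$$
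Subtracting these contributions proves the lemma. ∎

*Theorem 2:* For polynomially bounded data, FDA runs in deterministic time $(km)^{1+o(1)}\varepsilon^{-6}$. It either correctly reports that the deadline $r$ cannot be met, or returns a flow over time, with storage, that has the following properties.

1. Its deadline is $(1+\varepsilon)r$. It obeys the true delays and bandwidths, and no stock is ever negative.
2. Its cost is at most $\mathrm{OPT}(r)+\delta$.
3. Each source ships, and each sink receives, between $|b_v|-\delta$ and $|b_v|$. All other nodes have balance exactly zero. The balances are exactly $b$ for every commodity that has one source or one sink.
4. Each rate is an explicit step function with $O(\varepsilon^{-2}\log(km))$ steps.

*Proof:* By Lemma 6 and Theorem 1, a report of infeasibility is correct, and the rates of line 4 cost at most $\mathrm{OPT}(r)+\sigma$. Since $\lambda$ grows only with $\log(1/\sigma)$, the constant $C'$ can make $\rho$ smaller than any given inverse polynomial. In particular, we may assume $2n\rho<1$.

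Fix a commodity. By (4), the traffic of line 4 visits only active nodes, and it visits $v$ only during $[d_S(v)+1,\ \lambda-2-d_T(v)]$. Lemma 7 shows that an inactive node has $|b_v|\le\rho<1$, and hence $b_v=0$.

At an active node, the early shipment is complete when this interval begins. By Lemma 7, it covers every shortage of stock. The late shipment starts after the interval ends. Its volume lies in $[0,2\rho]$, and it leaves exactly $b_v^-$ units. Shipments do not change the stocks of the nodes they pass through.

After line 7 we therefore have valid stocks for an instance in which each supply and demand has grown by at most $2n\rho$. Since nonzero balances have absolute value at least 1, line 8 brings each supply and demand into $[\,|b_v|-2nU\rho,\ |b_v|\,]$. If there is one source, its unused supply equals the total unmet demand, so line 9 makes all balances exact. Line 10 is symmetric.

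The shipments add at most $5kn^2U\rho$ to the volume of any link, and at most the same amount to its rate. For $C'$ large enough,
$$\sigma+5kn^2U\rho\le\eta u_e\quad\text{for all }e,\qquad\sigma+5kmn^2U^2\rho\le\delta .$$
Together with Lemma 7 and $\lambda\le(1+\varepsilon)\lambda_0$, this proves properties 1–3.

On a forest link, all early shipments of a commodity use the same unit interval, and so do all late shipments. They add $O(1)$ steps to each rate, which proves property 4, and they can be computed by summing over subtrees. The forests take $2k$ runs of Dijkstra's algorithm. The time is therefore dominated by Theorem 1, with $N=O(km\lambda)$ and $\eta=\varepsilon/16$. ∎

## V. EXTENSIONS

The quickest flow problem of [16] fixes a cost budget and minimizes the deadline.

*Corollary 1:* Suppose that some flow over time has cost at most $B$, and let $r^*$ be the infimum of the deadlines of such flows. In time $(km)^{1+o(1)}\varepsilon^{-6}$ one can find a flow over time with deadline at most $(1+\varepsilon)r^*$, cost at most $B+\delta$, and balances as in Theorem 2.

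*Proof:* At least one unit must leave a source, so $r^*\ge1/(mU)$. For an upper bound, decompose the volumes of a flow of cost at most $B$ into simple paths and cycles, and discard the cycles. The paths have total volume at most $knU$. Feeding them at constant rates for a period $knU$ uses bandwidth at most 1. Hence $r^*\le(k+1)nU$.

Call a deadline *accepted* if FDA, run with accuracy $\varepsilon/3$, returns a flow of cost at most $B+\delta$. Every deadline above $r^*$ is accepted. Binary search over the values $(1+\varepsilon/3)^i/(mU)$, $i\ge0$, finds an accepted value that is either the first or follows a rejected one. This value is at most $(1+\varepsilon/3)r^*$, and $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

Further resources, such as data caps on links, can be limited at the same time. A *budget* is an upper bound on a nonnegative linear combination of the volumes $\int f_e$.

*Corollary 2:* Theorem 2 extends to any set of polynomially bounded budgets with $J$ nonzero coefficients in total, where $\mathrm{OPT}(r)$ now refers to flows that obey the budgets. Each budget is met up to a factor $1+\varepsilon$ plus $\delta$, and $km$ is replaced by $km+J$ in the bounds.

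*Proof:* Each volume is a sum of at most $\lambda$ transit variables, so the budgets are side constraints of total size $O(J\lambda)$. The constructions in Lemmas 5 and 6 do not increase any volume. The shipments increase each volume by at most $5n^2U\rho$, which is absorbed in $\delta$ when $\sigma$ is small enough. ∎

## VI. CONCLUSION

Ratio penalties let the almost-linear time flow framework carry arbitrary linear side constraints, with a relative error in those constraints only. Fractional discretization turns the rounding rule of [3] into constraints of this kind, so that its cancellation of errors survives optimization. For fixed accuracy and polynomially bounded data, least-cost multicommodity routing under a relaxed deadline then takes time almost linear in $km$.

The bounds are asymptotic, and we have not implemented the algorithms. We leave open whether the dependence on $\varepsilon$ can be lowered, whether the tolerance $\delta$ in the balances can be removed for commodities with several sources and several sinks, and whether storage at nodes can be avoided.
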